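# SHARP DIMENSION-FREE ERROR BOUNDS FOR CUBIC POLYNOMIALS VIA SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ng, Wu and Ye, and He and Sun derived error bounds from assumptions of negative curvature outside the solution set. We show that every cubic polynomial in finitely many variables satisfies, near its zeros, a mixed first- and second-order condition of this kind. It follows that one consistent cubic inequality or equation over a polyhedron has an error bound of order $7/2$ on bounded sets, whatever the number of variables. No smaller order is valid in all dimensions. Earlier general estimates of the order are exponential in the dimension, and such growth is unavoidable in degree four. Near a local minimizer the order improves to $3$. In the unconstrained case, both local bounds extend to continuous cubic polynomials on Banach spaces, at zeros where the second derivative has finite-dimensional kernel and closed range.

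**Key words.** error bound, second-order condition, cubic polynomial, Łojasiewicz exponent, Puiseux series

**AMS subject classifications.** 14P10, 49J52, 90C26, 90C31

## 1. Introduction.

This paper concerns error bounds for a polynomial inequality under linear constraints. Let $f$ be a real polynomial on the Euclidean space $\mathbb R^n$, let $P\subset\mathbb R^n$ be a polyhedron (possibly the whole space), and suppose that $S:=\{x\in P: f(x)\le 0\}$ is nonempty. We say that an *error bound of order $m$* holds if for every compact $K\subset P$ there is $\gamma>0$ such that

$$\operatorname{dist}^m(x,S)\le \gamma f(x)_+\quad\text{for all }x\in K,\tag{1.1}$$

where $f(x)_+:=\max\{f(x),0\}$. By the Łojasiewicz inequality [13], some order always works. The question is how large it has to be, and in particular whether it must grow with $n$.

In degree one, $m=1$ works by Hoffman's theorem [8]. In degree two, $m=2$ works by a theorem of Luo and Sturm [14]; see [9, 10, 15] for related results on quadratic functions. In degree four the order can be exponential in $n$. The familiar example (cf. [11]) is $\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^4$, which vanishes only at the origin and equals $t^{2^{n+1}}$ on the curve $x_i=t^{2^{i-1}}$. This leaves degree three. To our knowledge, the published estimates that cover all cubics are those for general polynomials [2, 4, 12], and they are at least exponential in $n$. For instance, [4] gives $m=3\cdot 6^{n-1}$ when $P=\mathbb R^n$.

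The usual first-order route to (1.1) is a gradient inequality $\|f'(x)\|\ge c f(x)^\theta$ at the infeasible points near $S$, which yields the order $1/(1-\theta)$. For cubics this route cannot avoid exponential growth. Consider

$$f(x,y)=x_k^3+\sum_{i=1}^{k-1}y_i(x_{i+1}-x_i^2)$$

on the curve given by $x_i=t^{2^{i-1}}$, $y_{k-1}=-3x_k^2$, and $y_{i-1}=2x_iy_i$ for $1<i<k$. Only the partial derivative in $x_1$ is nonzero there. With $D=3\cdot2^{k-1}$ we get $f=t^D$ and $\|f'\|=Dt^{D-1}$, so $1/(1-\theta)\ge D$.

A different route was opened by Huang and Ng [9] and Wu and Ye [17], and was developed further by He and Sun [7]. They allow the derivative to be small outside $S$ and assume instead that $f$ has a direction of sufficiently negative curvature. We show that for cubics a condition of this type need not be assumed. At an infeasible point near a zero of $f$, either the slope is at least a constant times $\operatorname{dist}^{9/4}(x,S)$, or there is negative curvature of size at least a constant times $\operatorname{dist}^{3/2}(x,S)$ (Theorem 4.1).

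From this we obtain the main result: *for every polynomial of degree at most three and every polyhedron, (1.1) holds with $m=7/2$, and $7/2$ is the least order that is valid in all dimensions* (Theorems 4.2 and 5.3). The constant $\gamma$ depends on $f$, $P$, and $K$, and we do not estimate it. The best dimension-free orders in degrees $1,2,3,4$ are therefore

$$1,\qquad 2,\qquad 7/2,\qquad \infty .$$

We also prove that the order is $3$ near local minimizers (Theorem 4.4). For unconstrained problems, both local results carry over to Banach spaces under a Fredholm-type assumption (Theorem 6.1).

## 2. Arcs and second-order conditions.

A *cubic* on a real Banach space $X$ is a continuous polynomial of degree at most three. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$. The symbols $O$ and $o$ refer to $t\downarrow0$.

**DEFINITION 2.1.** *An* arc *in $X$ is a series*

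$$x(t)=\sum_{i\in\Lambda}t^ix_i,\qquad \Lambda=\{0,1/\nu,2/\nu,\dots\},$$

*where $\nu$ is a positive integer, $x_i\in X$, and the series converges absolutely for small $t\ge0$.*

We put $x_{\le a}:=\sum_{i\le a}t^ix_i$ and define $x_{<a}$, $x_{\ge a}$, $x_{>a}$ in the same way. Since $\Lambda$ is discrete, $x_{\ge a}=O(t^a)$ and $x_{>a}=o(t^a)$. If an arc is $o(t^a)$, then its coefficients of index $i\le a$ vanish.

We use the following facts about globally subanalytic sets and functions [5, 6]. This class contains the semialgebraic sets and the restrictions of analytic functions to compact balls, and it is closed under first-order definitions. Every point in the closure of such a set is the endpoint of a continuous globally subanalytic curve in the set. A bounded globally subanalytic function of one variable $t>0$ is, for small $t$, monotone and given by a convergent Puiseux series. Before section 6 only the semialgebraic case is needed.

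**LEMMA 2.2.** *Let $A\subset\mathbb R^n$, $\tau:A\to(0,\infty)$, and $\rho:A\to[0,\infty)$ be globally subanalytic. Suppose that $\tau\to0$ and $\rho/\tau\to0$ along a sequence in $A$ converging to $\bar x$. Then there is an arc with $x(0)=\bar x$ such that, for small $t>0$,*

$$x(t)\in A,\qquad \tau(x(t))=t,\qquad \rho(x(t))=o(t).$$

*Proof.* Select a curve in the graph of $(\tau,\rho/\tau)$ that ends at $(\bar x,0,0)$. Along it $\tau$ is continuous, positive, and tends to zero, so it is strictly monotone near the endpoint. Take $\tau$ as the new parameter and expand the curve in a Puiseux series. ∎

**LEMMA 2.3.** *Let $x(t)$ be an arc that lies in a polyhedron $P$ for small $t>0$. Let $a\ge 0$, and let $\xi_i>0$ for $0<i\le a$. Then $x_0+\sum_{0<i\le a}\xi_it^ix_i\in P$ for small $t>0$.*

*Proof.* Let $\ell\ge0$ be one of the affine inequalities defining $P$. The first nonzero coefficient of $\ell(x(t))$, if there is one, is positive. This property is preserved by truncation and by multiplying coefficients by positive numbers. ∎

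Fix a description $P=\{x:\langle a_j,x\rangle\le b_j,\ j=1,\dots,r\}$. For $x\in P$ let $L(x)$ be the subspace orthogonal to all $a_j$ with $\langle a_j,x\rangle=b_j$. For a $C^2$ function $f$, define

$$g(x):=\max_{u\in L(x),\,\|u\|\le1}f'(x)u,\qquad \kappa(x):=\max_{u\in L(x),\,\|u\|\le1}\big(-f''(x)(u,u)\big).$$

These nonnegative numbers measure the slope and the negative curvature of $f$ along the smallest face containing $x$.

The next lemma is a finite-dimensional variant of the argument in [17, Theorem 3.1] and [7, Theorem 3.1]. Compactness takes the place of the Borwein–Preiss principle [3]. The statement is local: it is enough that $f$ be given on a closed ball around $\bar x$, with $S$ taken inside that ball.

**LEMMA 2.4.** *Let $f$ be of class $C^2$, let $\bar x\in P$ with $f(\bar x)=0$, and let $p,q,\gamma>0$. Suppose that*

$$\operatorname{dist}(x,S)\le\gamma\big(g(x)^{1/p}+\kappa(x)^{1/q}\big)\quad\text{for all }x\in P\setminus S\text{ near }\bar x.$$

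*Put $m:=\max\{p+1,q+2\}$. Then there is $\gamma'>0$ such that $\operatorname{dist}^m(x,S)\le\gamma' f(x)_+$ for all $x\in P$ near $\bar x$.*

*Proof.* Let $x\in P\setminus S$ be close to $\bar x$ and put $d:=\operatorname{dist}(x,S)$, so that $0<d\le\|x-\bar x\|\le1$. Let $v$ minimize

$$f(\cdot)+9f(x)d^{-2}\|\cdot-x\|^2$$

over $P\cap B(x,d/2)$. Since $f(v)>0$, comparison with $x$ gives $\|v-x\|<d/3$. Hence $v$ is a local minimizer of the same function on $v+L(v)$. The first- and second-order necessary conditions give $g(v)\le6f(x)/d$ and $\kappa(v)\le18f(x)/d^2$. Therefore

$$\tfrac23d\le\operatorname{dist}(v,S)\le\gamma\big((6f(x)/d)^{1/p}+(18f(x)/d^2)^{1/q}\big).$$

So $d^{p+1}$ or $d^{q+2}$ is at most a constant times $f(x)$. As $d\le1$, the conclusion follows. ∎

## 3. Cubic polynomials along arcs.

The two propositions of this section give conditions under which the truncation $x_{\le1}$ of an arc of approximate zeros consists of exact zeros.

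Given a cubic $f$ on $X$, let $T$ be the bounded symmetric trilinear form on $V:=\mathbb R\times X$ such that

$$T(v,v,v)=f(x)\quad\text{for }v=(1,x).$$

In the proofs we identify an arc $x(t)$ in $X$ with the arc $(1,x(t))$ in $V$. We put

$$V_a:=\operatorname{span}\{x_i:i\le a\},\qquad V_{<a}:=\operatorname{span}\{x_i:i<a\},$$

which are subspaces of $V$. The notation $T(W_1,W_2,W_3)=0$ means that $T$ vanishes on $W_1\times W_2\times W_3$. Note that $T(V_1,V_1,V_1)=0$ implies $f(x_{\le1}(t))=0$ for all $t\ge 0$.

**PROPOSITION 3.1.** *Let $f$ be a cubic on a Hilbert space, and let $x(t)$ be an arc such that*

$$0\le f(x(t))=O(t^3),\qquad \|f'(x(t))\|=o(t^{9/4}),\qquad \inf_{\|u\|\le1}f''(x(t))(u,u)=o(t^{3/2}).\tag{3.1}$$

*Then $f(x(t))=o(t^3)$, and $f(x_{\le1}(t))=0$ for all $t\ge0$.*

*Proof.* We write $x$ for $x(t)$. Every $v\in V$ can be written as $v=\sigma x+(0,u)$ with $|\sigma|+\|u\|\le C\|v\|$, where $C$ does not depend on $t$. We have

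$$T(x,x,v)=\sigma f(x)+\tfrac13f'(x)u,\qquad T(x,v,v)=\sigma^2f(x)+\tfrac23\sigma f'(x)u+\tfrac16f''(x)(u,u).$$

Put $H(u,v):=T(x,u,v)$ for $u,v\in V$. By (3.1) there is a function $0\le\varepsilon(t)=o(t^{3/2})$ such that

$$H(x,x)\ge0,\qquad\|H(x,\cdot)\|=o(t^{9/4}),\qquad H(v,v)\ge-\varepsilon\|v\|^2\quad\text{for all }v\in V.\tag{3.2}$$

For each $t$, the formula

$$[v]:=\big(H(v,v)+2\varepsilon\|v\|^2\big)^{1/2}$$

defines a seminorm with $\varepsilon\|v\|^2\le[v]^2$. The Cauchy–Schwarz inequality gives

$$|H(u,v)|\le3[u][v].\tag{3.3}$$

It also follows from (3.2) that

$$H(x,h)=o(t^3)\quad\text{and}\quad\varepsilon\|h\|^2=o(t^3)\qquad\text{whenever }h=o(t^{3/4}).\tag{3.4}$$

We must show that $H(x,x)=o(t^3)$ and $T(V_1,V_1,V_1)=0$.

*Step 1: adding one coefficient.* Let $a,b\in[0,3/2]$ and suppose that $c:=(a+b)/2\le9/8$. Let $W\supset V_b$ be a subspace such that $[v]^2=O(t^a)$ for each fixed $v\in W$. We claim that if $w\in\Lambda$, $w\le c$, and

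$$T(W,V_{<w},V_{<w})=0,\qquad[x_{\ge w}]^2=o(t^{4w-a}),\tag{3.5}$$

then $T(W,V_w,V_w)=0$.

Put $r=x_{<w}$ and $z=x_{\ge w}$. For $v\in W$ we have $T(v,r,r)=0$, and so

$$T(v,z,z)=T(v,z+r,z-r)=2H(v,z)-H(v,x).\tag{3.6}$$

For fixed $v$, the right side is $o(t^{2w})$ by (3.2), (3.3), (3.5), and $2w\le9/4$. Taking the coefficient of $t^{2w}$ gives $T(v,x_w,x_w)=0$.

Since $W\supset V_b$, it follows that $H(x_w,x_w)=T(x_{>b},x_w,x_w)=o(t^b)$. As $b\le 3/2$, we get $[x_w]^2=o(t^b)$. By (3.3),

$$\sum_i t^i\,T(x_i,v,x_w)=H(v,x_w)=o(t^c)\quad\text{for each }v\in W.$$

Thus $T(v,x_w,x_i)=0$ for all $i\le c$, which proves the claim.

*Step 2: the coefficients of index at most $3/4$.* We apply Step 1 with $W=V$, $a=0$, and $b=3/2$ to the indices $w\le3/4$ in increasing order, starting from $V_{<0}=\{0\}$. Suppose that $T(V,V_{<w},V_{<w})=0$, and let $z=x_{\ge w}$. The identity (3.6) with $v=x$ gives

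$$[z]^2+H(x,x)=2H(x,z)+2\varepsilon\|z\|^2.\tag{3.7}$$

The right side is $o(t^{9/4+w})+o(t^{3/2+2w})$, which is $o(t^{4w})$ because $w\le3/4$. Since $H(x,x)\ge0$, condition (3.5) holds. After finitely many applications we obtain

$$T(V,V_{3/4},V_{3/4})=0.\tag{3.8}$$

Because of (3.8), the identity (3.7) also holds for $z=x_{>3/4}$. Its right side is then $o(t^3)$ by (3.4). Hence

$$H(x,x)=o(t^3),\qquad[x_{>3/4}]^2=o(t^3).\tag{3.9}$$

This proves the first assertion.

*Step 3: approaching the index $1$ from both sides.* Let $a_k:=1-(-1/2)^k$ for $k\ge1$. This is the sequence $3/2,\ 3/4,\ 9/8,\ 15/16,\dots$. We prove by induction that

$$T(V_{a_k},V_{a_{k+1}},V_{a_{k+1}})=0,\qquad[x_{>a_k}]^2=o(t^3),\qquad[x_{>a_{k+1}}]^2=o(t^3).\tag{3.10}$$

For $k=1$ this follows from (3.8), (3.9), and $[x_{>3/2}]=O(\|x_{>3/2}\|)$.

Assume (3.10) for some $k$, and write $a=a_k$, $b=a_{k+1}$, $c=a_{k+2}$. Then

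$$c=(a+b)/2\le9/8,\qquad a+2b=b+2c=3.$$

Let $\alpha:=\min\{a,b\}\ge3/4$ and $\beta:=\max\{a,b\}\le 3/2$, and split the arc as

$$x=p+s+y,\qquad p:=x_{\le\alpha},\qquad s:=\sum_{\alpha<i\le\beta}t^ix_i,\qquad y:=x_{>\beta}.$$

By (3.10), both $[s]$ and $[y]$ are $o(t^{3/2})$.

Take $W:=V_b$. For $v\in W$, (3.10) gives $H(v,v)=T(x_{>a},v,v)=o(t^a)$, and hence $[v]^2=o(t^a)$. So $W$ is admissible in Step 1. Also $T(W,V_\alpha,V_\alpha)=0$ by (3.10).

We need the following estimate. Suppose that $\alpha<w\le c$ and that $s=q+u$ is a splitting of $s$ into two partial sums with $T(W,q,q)=0$ and $u=O(t^w)$. Then

$$[u]^2=o(t^{b+2w}).\tag{3.11}$$

To prove it, put $h:=u-q=2u-s$. Observe that $h\in V_\beta$, $h=o(t^\alpha)$, and $b+2w\le3$.

Suppose first that $b<a$. Then $p\in W$, $T(p,p,h)=0$ by (3.10), and $2\alpha+\beta=3$. Therefore

$$\begin{aligned}
H(p-y,h)&=T(p,s,h)-T(s,y,h)-T(y,y,h)=T(p,u,u)+o(t^3),\\
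H(u,u)&=T(p,u,u)+T(s+y,u,u)=T(p,u,u)+o(t^{b+2w}).
\end{aligned}$$

In the first line we used $T(p,s,h)=T(p,u,u)-T(p,q,q)$.

Suppose next that $a<b$. Then $s\in W$, $T(p,V_\beta,V_\beta)=0$ by (3.10), and $\alpha+2\beta=3$. Therefore

$$\begin{aligned}
H(p+s-y,h)&=T(s,s,h)-T(y,y,h)=T(s,u,u)+o(t^3),\\
H(u,u)&=T(s,u,u)+T(y,u,u)=T(s,u,u)+o(t^{b+2w}).
\end{aligned}$$

In the first line we used $T(s,s,h)=T(s,u,u)-T(s,q,q)$.

In both cases

$$H(u,u)=H(x-e,h)+o(t^{b+2w}),$$

where $e=s+2y$ in the first case and $e=2y$ in the second. In either case $[e]=o(t^{3/2})$. By (3.3) and (3.4),

$$[u]^2\le3[e]\,(2[u]+[s])+o(t^{b+2w})\le\tfrac12[u]^2+o(t^{b+2w}),$$

which proves (3.11).

Now let $w$ run through $\Lambda\cap(\alpha,c]$ in increasing order. Suppose that $T(W,V_{<w},V_{<w})=0$, as is true for the first such $w$. Applying (3.11) to $u=\sum_{w\le i\le\beta}t^ix_i$ gives

$$[x_{\ge w}]^2=[u+y]^2=o(t^{b+2w}).$$

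Since $2w\le a+b$, we have $b+2w\ge4w-a$. So (3.5) holds, and Step 1 yields $T(W,V_w,V_w)=0$. After finitely many applications, $T(V_b,V_c,V_c)=0$.

Finally, (3.11) with $w=c$ and $u=\sum_{c<i\le\beta}t^ix_i$ gives $[x_{>c}]^2=o(t^{b+2c})=o(t^3)$. This is (3.10) for $k+1$.

*Step 4: the coefficient of index $1$.* Choose an even $k$ so large that $1$ is the only element of $\Lambda$ in $(a_k,a_{k+1}]$. Then (3.10) says that $T(V_{<1},V_1,V_1)=0$. In the notation of Step 3 we have $s=tx_1$, and

$$H(x-2y,s)=T(p+s,p+s,s)-T(y,y,s)=t^3\,T(x_1,x_1,x_1)+o(t^3).$$

The left side is $o(t^3)$ by (3.3) and (3.4). Hence $T(x_1,x_1,x_1)=0$, and so $T(V_1,V_1,V_1)=0$. ∎

**PROPOSITION 3.2.** *Let $f$ be a cubic on a Banach space, and let $x(t)$ be an arc with $f(x(t))=o(t^3)$. Suppose that for every choice of numbers $\xi_i>0$,*

$$f\Big(x_0+\sum_{0<i\le3}\xi_it^ix_i\Big)\ge0\quad\text{for all sufficiently small }t>0.$$

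*Then $f(x_{\le1}(t))=0$ for all $t\ge0$.*

*Proof.* For $e\in\Lambda$ with $e\le3$, consider the polynomial

$$F_e(\xi):=\sum_{i+j+k=e}T(x_i,x_j,x_k)\,\xi_i\xi_j\xi_k$$

in the variables $\xi_i$, $0\le i\le3$. It is the coefficient of $t^e$ in $T(z,z,z)$, where $z=\sum_{i\le3}\xi_it^ix_i$. If all $F_e$ vanish identically, then $T(V_1,V_1,V_1)=0$ and we are done.

Otherwise take the least $e$ with $F_e\ne0$. By the hypothesis and homogeneity, $F_e\ge0$ on the positive orthant. Since $f(x(t))=o(t^3)$, we have $F_e(\mathbf 1)=0$, where $\mathbf 1=(1,\dots,1)$. So the Hessian of $F_e$ at $\mathbf 1$ is positive semidefinite. Its $(i,j)$ entry is $6T(x_i,x_j,x_{e-i-j})$, read as zero if $i+j>e$.

Let $i$ and $j$ be the least and the greatest index of a variable occurring in $F_e$. Rows $i$ and $j$ of the Hessian are nonzero, so their diagonal entries are nonzero. Thus $\xi_{e-2i}$ and $\xi_{e-2j}$ occur in $F_e$, which gives $e-2i\le j$ and $e-2j\ge i$. Together these imply $j\le i$. Hence $F_e$ is a nonzero multiple of $\xi_i^3$, contrary to $F_e(\mathbf 1)=0$. ∎

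## 4. Error bounds on polyhedra.

Throughout this section $f$ is a cubic on $\mathbb R^n$, $P$ is a polyhedron, and

$$S:=\{x\in P:f(x)\le0\},\qquad Z:=\{x\in P:f(x)=0\}.$$

We first show that the condition of Lemma 2.4 is always satisfied with $p=9/4$ and $q=3/2$.

**THEOREM 4.1.** *For every $\bar x\in Z$ there is $\gamma>0$ such that*

$$\operatorname{dist}(x,S)+f(x)^{1/3}\le\gamma\big(g(x)^{4/9}+\kappa(x)^{2/3}\big)\quad\text{for all }x\in P\setminus S\text{ near }\bar x.\tag{4.1}$$

*Proof.* Let $\tau(x)$ be the left side of (4.1), and let $\rho(x):=g(x)^{4/9}+\kappa(x)^{2/3}$. If the conclusion fails, then $\rho/\tau\to0$ along a sequence in $P\setminus S$ converging to $\bar x$. Passing to a subsequence, we may assume that all its terms have the same active constraints.

Let $A$ be the set of points of $P\setminus S$ with exactly these active constraints. On $A$ the subspace $L(x)$ is a fixed subspace $L$, and $A\subset\bar x+L$. The set $A$ and the functions $\tau$ and $\rho$ are semialgebraic. By Lemma 2.2 there is an arc in $A$ with $\tau(x(t))=t$ and $\rho(x(t))=o(t)$. Thus

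$$0<f(x(t))\le t^3,\qquad g(x(t))=o(t^{9/4}),\qquad\kappa(x(t))=o(t^{3/2}).$$

Apply Proposition 3.1 to the cubic $u\mapsto f(\bar x+u)$ on $L$. It gives $f(x(t))=o(t^3)$ and $f(x_{\le1}(t))=0$. By Lemma 2.3, $x_{\le1}(t)\in P$ for small $t$. Hence $\operatorname{dist}(x(t),S)\le\|x_{>1}(t)\|=o(t)$. It follows that $t=\tau(x(t))=o(t)$, which is impossible. ∎

**THEOREM 4.2.** *Let $K\subset P$ be compact. If $S\neq\emptyset$, then there is $\gamma>0$ such that*

$$\operatorname{dist}^{7/2}(x,S)\le\gamma f(x)_+\quad\text{for all }x\in K.\tag{4.2}$$

*If $Z\ne\emptyset$, then there is $\gamma>0$ such that*

$$\operatorname{dist}^{7/2}(x,Z)\le\gamma|f(x)|\quad\text{for all }x\in K.\tag{4.3}$$

*Proof.* Near a point of $Z$, an inequality of the form (4.2) follows from Theorem 4.1 and Lemma 2.4, because $\max\{9/4+1,\,3/2+2\}=7/2$. Near a point where $f\ne0$ it follows from continuity. Compactness of $K$ gives (4.2).

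If $x\in P$ and $f(x)>0$, then every segment from $x$ to $S$ meets $Z$, so $\operatorname{dist}(x,S)=\operatorname{dist}(x,Z)$. Applying (4.2) to $f$ and to $-f$ gives (4.3). ∎

Since Theorem 4.2 allows linear constraints, homogenization turns it into a global bound whose exponents are again independent of $n$.

**COROLLARY 4.3.** *If $S\ne\emptyset$, then there is $\gamma>0$ such that*

$$\operatorname{dist}^{7/2}(x,S)\le\gamma\,(1+\|x\|)^4f(x)_+\quad\text{for all }x\in P.$$

*Proof.* Let $\hat P$ be the polyhedral cone of all $(\sigma,y)$ with $\sigma\ge0$ and $\langle a_j,y\rangle\le\sigma b_j$ for all $j$. Let $\hat S:=\{v\in\hat P:T(v,v,v)\le0\}$, which is a closed cone. For $x\in P$ put $R:=\|(1,x)\|$ and $\delta:=\operatorname{dist}((1,x),\hat S)$. Theorem 4.2, applied on the unit vectors of $\hat P$, gives

$$(\delta/R)^{7/2}\le\gamma R^{-3}f(x)_+ .$$

If $\delta\le1/2$, let $(\sigma,y)$ be a point of $\hat S$ nearest to $(1,x)$. Then $\sigma\ge1/2$, $y/\sigma\in S$, and

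$$\|y/\sigma-x\|\le2\big(\|y-x\|+|1-\sigma|\,\|x\|\big)\le4R\delta.$$

If $\delta>1/2$, then $\operatorname{dist}(x,S)\le\|x\|+\operatorname{dist}(0,S)\le2(1+\operatorname{dist}(0,S))R\delta$. In both cases $\operatorname{dist}^{7/2}(x,S)$ is at most a constant times $(R\delta)^{7/2}$, and $(R\delta)^{7/2}\le\gamma R^4f(x)_+$. ∎

When the solution set consists of minimizers, the order drops to the degree.

**THEOREM 4.4.** *Let $\bar x$ be a local minimizer of $f$ on $P$, and suppose that $f(\bar x)=0$. Then there is $\gamma>0$ such that*

$$\operatorname{dist}^3(x,Z)\le\gamma f(x)\quad\text{for all }x\in P\text{ near }\bar x.$$

*Proof.* Suppose not. Lemma 2.2, with $\tau=\operatorname{dist}(\cdot,Z)$ and $\rho=|f|^{1/3}$ on $P\setminus Z$, gives an arc in $P$ such that $x(0)=\bar x$, $\operatorname{dist}(x(t),Z)=t$, and $f(x(t))=o(t^3)$. By Lemma 2.3 and local minimality, the hypothesis of Proposition 3.2 holds. That proposition and Lemma 2.3 show that $x_{\le1}(t)\in Z$ for small $t$. Hence $t\le\|x_{>1}(t)\|=o(t)$, a contradiction. ∎

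*Remark 4.1.* The function $x^3$ on $[0,\infty)$ shows that the order in Theorem 4.4 cannot be lowered. The minimizer need not be isolated. By compactness, the objective of a solvable cubic program with linear constraints grows at least cubically away from the optimal set, on every bounded part of the feasible set. Ahmadi and Zhang [1] found a related contrast between degrees three and four in the complexity of finding unconstrained local minimizers.

## 5. Optimality of the order 7/2.

The results in degrees one and two, together with Theorem 4.4, might suggest that the order in Theorem 4.2 should be $3$. This already fails in four variables.

*Example 5.1.* Let $P=\mathbb R^4$ and

$$f(a,u,y,z):=z^3+y^2+2y(az-u^2)=(y+az-u^2)^2+z^3-(az-u^2)^2.$$

Let $x(t)$ be the point with $a=3t^2$, $u=2t^3+t^4$, $z=4t^4$, and $y=u^2-az$. Then $f(x(t))=64t^{13}+O(t^{14})$. For small $t$, every point of $B(x(t),t^4/10)$ satisfies $0<az-u^2<3t^2z-4t^6$. Hence on this ball

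$$f>z^3-(3t^2z-4t^6)^2=(z-4t^4)^2(z-t^4)\ge0.$$

So $\operatorname{dist}(x(t),S)\ge t^4/10$, and (1.1) requires $m\ge13/4$.

To approach $7/2$ we use many scales at once. Fix an integer $M\ge2$, and index the coordinates of $\mathbb R^{6M+1}$ by $I:=\{-4M,\dots,2M\}$. Put $J:=\{i\in I:i>-M\}$. Let $\mathcal F$ be the span of the monomials $\xi_i\xi_j\xi_k$ with $i,j,k\in I$ and $i+j+k=0$.

**LEMMA 5.2.** *There is $F\in\mathcal F$ such that*

(i) *$F(\mathbf 1)=0$, and $\partial_iF(\mathbf 1)=0$ for all $i\ge-4M+3$;*

(ii) *the matrix $(\partial_i\partial_jF(\mathbf 1))_{i,j\in J}$ is positive definite.*

*Proof.* As $F$ ranges over the forms satisfying (i), the matrices in (ii) form a linear space. Suppose that this space contains no positive definite matrix. By separation it is orthogonal to a nonzero positive semidefinite matrix, which we write as a Gram matrix $(\langle v_i,v_j\rangle)_{i,j\in J}$. Hence there are numbers $\mu$ and $\mu_i$ such that

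$$\sum_{i,j\in J}\langle v_i,v_j\rangle\,\partial_i\partial_jF(\mathbf 1)=\mu F(\mathbf 1)+\sum_{i\ge-4M+3}\mu_i\,\partial_iF(\mathbf 1)\quad\text{for all }F\in\mathcal F.$$

Put $v_i:=0$ for $i\le-M$, $\mu_i:=0$ for $i\le-4M+2$, and $\lambda_i:=2\|v_i\|^2-\mu_i-\mu/3$. For $F=\xi_i\xi_j\xi_k$ the identity becomes

$$\|v_i-v_j\|^2+\|v_j-v_k\|^2+\|v_k-v_i\|^2=\lambda_i+\lambda_j+\lambda_k\qquad(i,j,k\in I,\ i+j+k=0).\tag{5.1}$$

We shall deduce that all $v_i$ vanish, which is a contradiction.

Call an index $i\in I\setminus\{-4M\}$ *linked* if $(v_i,\lambda_i)=(v_{i-1},\lambda_{i-1})$. By construction, $-4M+1$ and $-4M+2$ are linked. We first show that

$$\text{if }i\in J\text{ and both }1-2i\text{ and }2-2i\text{ are linked, then }i\text{ is linked.}\tag{5.2}$$

For $i\in J$ the indices $-2i$, $1-2i$, $2-2i$ lie in $I$. Let $(v,\lambda)$ be the common value of $(v_l,\lambda_l)$ at these three indices. Applying (5.1) to $(i,i,-2i)$, $(i-1,i-1,2-2i)$, and $(i,i-1,1-2i)$ gives

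$$\begin{gathered}
2\|v_i-v\|^2=2\lambda_i+\lambda,\qquad2\|v_{i-1}-v\|^2=2\lambda_{i-1}+\lambda,\\
\|v_i-v_{i-1}\|^2+\|v_i-v\|^2+\|v_{i-1}-v\|^2=\lambda_i+\lambda_{i-1}+\lambda.
\end{gathered}$$

Subtracting the mean of the first two equations from the third gives $v_i=v_{i-1}$. The first two equations then give $\lambda_i=\lambda_{i-1}$. This proves (5.2).

In particular, $2M$ is linked. Let $-4M<k\le-M$ and put $j:=1-2M-k\in I$. Since $v_k=v_{k-1}=0$, the left side of (5.1) is the same for $(2M,j,k-1)$ and for $(2M-1,j,k)$. Hence $\lambda_k=\lambda_{k-1}$, so every such $k$ is linked.

If $i\in J\setminus\{0,1\}$, then both $1-2i$ and $2-2i$ are farther from $1/2$ than $i$ is. By (5.2) and downward induction on $|i-1/2|$, every index in $J\setminus\{0,1\}$ is linked. Therefore $(v_i,\lambda_i)$ has one value $(0,\lambda_-)$ for all $i<0$ and one value $(v_+,\lambda_+)$ for all $i>0$.

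The triples $(2,-1,-1)$ and $(1,1,-2)$ give $\lambda_+=\lambda_-=\frac23\|v_+\|^2$. The triple $(0,0,0)$ gives $\lambda_0=0$. The triple $(1,0,-1)$ then gives

$$\tfrac43\|v_+\|^2=\|v_+\|^2+\|v_+-v_0\|^2+\|v_0\|^2\ge\tfrac32\|v_+\|^2.$$

Thus $v_+=0$, and then $v_0=0$. ∎

**THEOREM 5.3.** *For every integer $M\ge2$ there is a cubic form on $P=\mathbb R^{6M+1}$ that has no error bound of order*

$$m<\frac72-\frac1{2M}.$$

*Consequently, $7/2$ is the least order that is valid for all cubics in all dimensions.*

*Proof.* Let $F$ be as in Lemma 5.2 and let $S:=\{F\le0\}$. Since $F$ is a cubic form and $F(\mathbf 1)=0$,

$$F(\mathbf 1+h)=F'(\mathbf 1)h+\tfrac12F''(\mathbf 1)(h,h)+F(h).$$

By (ii) and Young's inequality, the quadratic term is at least $2c\|h\|^2-C\sum_{i\le-M}h_i^2$ for some $c,C>0$. Every monomial of $F$ contains a variable of nonpositive index, so $|F(h)|$ is at most a constant times $\|h\|^2\max_{i\le0}|h_i|$. Using (i) and enlarging $C$, we find $\delta\in(0,1/2)$ such that

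$$F(\mathbf 1+h)\ge c\|h\|^2-C\sum_{i\le-M}h_i^2-C\sum_{i\le-4M+2}|h_i|\qquad\text{whenever }\max_{i\le0}|h_i|\le2\delta.\tag{5.3}$$

The coordinates $h_i$ with $i>0$ are unrestricted in (5.3).

Let $D_t$ be the diagonal map that multiplies the $i$th coordinate by $t^{4M+i}$. Then $F(D_t\xi)=t^{12M}F(\xi)$. With $e_i$ denoting the coordinate vectors, put

$$x(t):=D_t\big(\mathbf 1+t^{M-1}e_{1-M}\big).$$

Then $x(t)\to e_{-4M}$, and (i) gives

$$F(x(t))=t^{12M}\,O(t^{2M-2})=O(t^{14M-2}).\tag{5.4}$$

Now take any $y\in B(x(t),\delta t^{4M})$ and write $y=D_t(\mathbf 1+h)$. Then

$$|h_{1-M}-t^{M-1}|\le\delta t^{M-1},\qquad|h_i|\le\delta t^{-i}\quad\text{for }i\ne1-M.$$

For small $t$, inequality (5.3) applies and gives, uniformly in $y$,

$$F(\mathbf 1+h)\ge\tfrac c4\,t^{2M-2}-O(t^{2M})-O(t^{4M-2})>0.$$

Hence $\operatorname{dist}(x(t),S)\ge\delta t^{4M}$. In view of (5.4), an error bound of order $m$ forces $4Mm\ge14M-2$. The last assertion follows from this and Theorem 4.2. ∎

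*Remark 5.1.* Adding unused variables shows that the worst order for cubics in $n$ variables lies between $7/2-O(1/n)$ and $7/2$. We do not determine its exact value for fixed $n$.

## 6. Error bounds in Banach spaces.

In infinite dimensions some further assumption is needed. For example, $f(x)=\sum_kx_k^2/k$ on $\ell_2$ has no local error bound of any order at the origin. However, Propositions 3.1 and 3.2 do not involve the dimension. They can therefore be combined with the Lyapunov–Schmidt reduction, which Simon [16] used to extend the Łojasiewicz inequality to function spaces.

**THEOREM 6.1.** *Let $f$ be a cubic on a Banach space $X$, let $S:=\{x\in X:f(x)\le0\}$, and let $f(\bar x)=0$. Suppose that $f''(\bar x):X\to X^*$ has finite-dimensional kernel and closed range. Then there is $\gamma>0$ such that*

$$\operatorname{dist}^{7/2}(x,S)\le\gamma f(x)_+\quad\text{for all }x\text{ near }\bar x.$$

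*If in addition $\bar x$ is a local minimizer of $f$, then $7/2$ can be replaced by $3$.*

*Proof.* We may take $\bar x=0$. Put $A:=f''(0)$. If $f'(0)\ne0$, moving along a fixed descent direction gives a local error bound of order $1$. If $A(u,u)<0$ for some $u$, the identity

$$f(x+su)+f(x-su)=2f(x)+s^2f''(x)(u,u)$$

gives a local error bound of order $2$. Either bound implies the conclusion. So assume that $f'(0)=0$ and that $A$ is positive semidefinite.

Let $E:=\ker A$, and let $Y$ be a closed complement of $E$. Since $A$ has closed range, it is bounded below on $Y$. The Cauchy–Schwarz inequality gives $\|Ay\|^2\le\|A\|\,A(y,y)$, so $A$ is coercive on $Y$. After an equivalent renorming we may therefore assume that $X$ is a Hilbert space and $Y=E^\perp$. Let $\pi$ be the orthogonal projection onto $E$.

By the analytic implicit function theorem, there is an analytic map $\psi$ from a neighborhood of $0$ in $E$ into $Y$ such that $\psi(0)=0$ and $f'(u+\psi(u))$ vanishes on $Y$. Put $\varphi(u):=f(u+\psi(u))$. Near $0$, the functions $y\mapsto f(u+y)$ on $Y$ are strongly convex, uniformly in $u$, with minimizer $\psi(u)$. Thus $f-\varphi\circ\pi$ is nonnegative near $0$ and vanishes on the graph of $\psi$. At $x=u+\psi(u)$ this implies

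$$f'(x)v=\varphi'(u)\pi v,\qquad f''(x)(v,v)\ge\varphi''(u)(\pi v,\pi v)\qquad\text{for all }v\in X.\tag{6.1}$$

Fix a small $r>0$ and let $\Sigma:=\{u\in E:\|u\|\le r,\ \varphi(u)\le0\}$. We claim that (4.1) holds near $0$ with $(\varphi,E,\Sigma)$ in place of $(f,P,S)$. Suppose not. As in the proof of Theorem 4.1, Lemma 2.2 gives an arc $u(t)$ with $u(0)=0$ along which $\varphi$ satisfies (3.1) and

$$\operatorname{dist}(u(t),\Sigma)+\varphi(u(t))^{1/3}=t.\tag{6.2}$$

Since $\psi$ is analytic, $x(t):=u(t)+\psi(u(t))$ is an arc in $X$. By (6.1), $f$ satisfies (3.1) along it. Proposition 3.1 gives $\varphi(u(t))=o(t^3)$ and $f(x_{\le1})=0$. As $\pi x_{\le1}=u_{\le1}$, we get $\varphi(u_{\le1})\le f(x_{\le1})=0$ for small $t$. So the left side of (6.2) is $o(t)$, a contradiction. This proves the claim, and Lemma 2.4 yields

$$\operatorname{dist}^m(u,\Sigma)\le\gamma\,\varphi(u)_+\quad\text{for all }u\in E\text{ near }0\tag{6.3}$$

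with $m=7/2$.

If $0$ is a local minimizer of $f$, then (6.3) holds with $m=3$. Indeed, otherwise Lemma 2.2 gives an arc with $u(0)=0$, $\operatorname{dist}(u(t),\Sigma)=t$, and $\varphi(u(t))=o(t^3)$. Proposition 3.2, applied to $u(t)+\psi(u(t))$, shows as above that $u_{\le1}(t)\in\Sigma$ for small $t$. This again gives $t=o(t)$.

It remains to pass from $\varphi$ to $f$. Let $x$ be near $0$ with $f(x)>0$, and put $u:=\pi x$. On the segment from $u+\psi(u)$ to $x$ there is a point $x'$ with $f(x')=\varphi(u)_+$. Along this segment $f$ is nondecreasing and strongly convex, so $\|x-x'\|^2\le Cf(x)$ for a constant $C$.

If $\varphi(u)\le0$, then $x'\in S$. If $\varphi(u)>0$, then $x'=u+\psi(u)$. The map $u\mapsto u+\psi(u)$ is Lipschitz near $0$ and sends $\Sigma$ into $S$, so (6.3) gives

$$\operatorname{dist}(x',S)\le C'\varphi(u)^{1/m}\le C'f(x)^{1/m}.$$

In both cases $\operatorname{dist}(x,S)\le (Cf(x))^{1/2}+C'f(x)^{1/m}$, which proves the theorem. ∎

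For example, let $\Omega\subset\mathbb R^d$ be a bounded domain with $d\le5$, and let $a,b\in L^\infty(\Omega)$. Consider

$$\Phi(u)=\int_\Omega\big(|\nabla u|^2+au^2+bu^3\big)\quad\text{on }H_0^1(\Omega).$$

The embedding of $H_0^1(\Omega)$ into $L^3(\Omega)$ is compact, so $\Phi''(\bar u)$ is a compact perturbation of an isomorphism for every $\bar u$. Theorem 6.1 therefore applies to $\Phi-\Phi(\bar u)$ at every $\bar u$, with an order that does not depend on the dimension of $\ker\Phi''(\bar u)$. The curvature assumptions of [7, Theorem 3.1] and [17, Theorem 3.1] require a fixed amount of negative curvature at the infeasible points. Theorem 6.1 also covers the case where $f''(\bar x)$ is positive semidefinite, so that the available negative curvature tends to zero as $x\to\bar x$.

## REFERENCES

[1] A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022), 108119.

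[2] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

[3] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[4] D. D'Acunto and K. Kurdyka, *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., 87 (2005), pp. 51–61.

[5] L. van den Dries, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc. (N.S.), 15 (1986), pp. 189–193.

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] Y. He and J. Sun, *Second-order sufficient conditions for error bounds in Banach spaces*, SIAM J. Optim., 17 (2006), pp. 795–805.

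[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[9] L. R. Huang and K. F. Ng, *On first- and second-order conditions for error bounds*, SIAM J. Optim., 14 (2004), pp. 1057–1073.

[10] R. Jiang and X. Li, *Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem*, arXiv:1911.11955.

[11] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[12] G. Li, B. S. Mordukhovich, and T. S. Pham, *New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors*, Math. Program., 153 (2015), pp. 333–362.

[13] S. Łojasiewicz, *Sur le problème de la division*, Studia Math., 18 (1959), pp. 87–136.

[14] Z.-Q. Luo and J. F. Sturm, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 383–404.

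[15] K. F. Ng and X. Y. Zheng, *Global error bounds with fractional exponents*, Math. Program., 88 (2000), pp. 357–370.

[16] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. (2), 118 (1983), pp. 525–571.

[17] Z. Wu and J. J. Ye, *First-order and second-order conditions for error bounds*, SIAM J. Optim., 14 (2003), pp. 621–645.
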